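# A Finite-Depth Universality Theorem for Harmonic Flows on Spherical Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaushik and Aigerman showed that a discrete harmonic function with two poles on a spherical triangle mesh defines an injective flow, and asked whether compositions of such flows can attain any flow. We prove that, for unit-speed flows and Lipschitz targets, the number of compositions need not even depend on the accuracy. Fix any spherical mesh and a piecewise smooth identification of it with the round sphere. If a time-dependent vector field has time-integrated Lipschitz constant $L$, then its time-one map is a uniform limit of compositions of at most $C(1+L)$ harmonic flows, where $C$ depends only on the mesh and the identification. The mesh is never refined and may be a tetrahedron. Only the poles, edge weights and durations vary, with no bound on the last two. The linear dependence on $L$ is optimal. So is the Lipschitz hypothesis: for every modulus of continuity $\omega$ with $\omega(\rho)/\rho\to\infty$ as $\rho\to0$, some field with that modulus has a time-one map that no bounded number of harmonic flows approximates.

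## 1. Introduction

This paper studies how many harmonic flows on a fixed mesh must be composed to reproduce the outcome of a given motion. The flows are those of Kaushik and Aigerman [KA26]: one chooses positive edge weights and two poles, solves the discrete Laplace equation, and moves each point along its level set. As in their experiments, points move at unit speed. That paper closes with the problem of showing that sufficiently many compositions attain any flow.

The apparent obstacle is that a fixed mesh offers only a finite-dimensional family of flows. A composition of $N$ flows on a tetrahedron has at most $7N$ real parameters, whereas the target may have detail at every scale. One would therefore expect $N$ to grow as the tolerance shrinks.

Our main result, Theorem 1, shows that it does not. On any fixed spherical mesh, the time-one map of a vector field with time-integrated Lipschitz constant $L$ is approximated *to every accuracy* by $O(1+L)$ harmonic flows. Theorem 3 shows that the order $L$ is necessary, and that no modulus of continuity weaker than Lipschitz guarantees a finite number.

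Two observations lie behind the upper bound. First, a unit-speed flow that crosses an edge can compress area by an arbitrarily large factor (Lemma 2). Second, level sets near a pole have different lengths, so one long flow turns any finite number of suitably chosen level sets by nearly arbitrary amounts. We compress many strips onto such level sets, turn them, and expand them again. A single duration then stores a whole table of function values (Lemma 6).

The theorem concerns expressive power. Durations and weight ratios are allowed to grow with the accuracy, and it is the terminal map that is approximated, not the trajectories leading to it.

## 2. Related Works

**Injective flows on meshes.** Campen et al. [CSZ16] gave combinatorial conditions for a piecewise-constant field to define a foliation. Kaushik and Aigerman [KA26] verified them for harmonic functions, using the index theory of Gortler et al. [GGT06]. They also illustrated compositions of flows, without an approximation theorem.

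**Approximation by compositions of flows.** Suitable finite families of vector fields approximate all diffeomorphisms isotopic to the identity on compact sets [AS22, Cai24], with controls or words whose complexity may grow with the accuracy. Rouhvarzi and Kratsios [RK25] use a bounded number of autonomous flows, each generated by a neural network of growing size. In our theorem, both the number of flows and the number of parameters stay fixed. Our last reduction, to maps that change one coordinate, is the one used by Teshima et al. [TIT\*20].

**Networks of fixed size.** Yarotsky [Yar21] and Shen et al. [SYZ22] approximate all continuous functions on a cube by non-invertible networks of fixed size. We borrow two of their ideas: storing a table in one parameter through an irrational winding, and covering the gaps of a quantizer with staggered copies. Their networks have spare neurons for intermediate values. Here every step is a homeomorphism of the same surface, and the quantizer must itself be built from the flows.

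**Groups of homeomorphisms.** Our use of commutators to localize maps follows Anderson [And58] and Epstein [Eps70]. Our lower bound uses the curve-graph estimates of Masur and Minsky [MM99]. In a related spirit, Le Roux et al. [LPSW24] use fine curve graphs to rule out bounded generation by flows.

## 3. Problem Setting and Goal

### 3.1. Preliminaries

Let $\mathcal M$ be an oriented simplicial sphere made of $|\mathcal M|$ nondegenerate Euclidean triangles. Functions on the vertices are extended linearly over triangles.

A function $\mathbf z$ is *admissible* if it is nonconstant on every edge and, for some positive symmetric weights,
$$\sum_j w_{ij}(\mathbf z_j-\mathbf z_i)=0$$
at every vertex $i$ except two, the *poles*. Let $\psi_{\mathbf z}^t$ move each point a signed distance $t$ along its level set, in the direction of the rotated gradient, and fix the poles. This map is well defined and injective [KA26, Theorem 1]. We call it a *harmonic flow*. Reversing time amounts to exchanging the poles.

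**Lemma 1.** *A function that is nonconstant on every edge is admissible if and only if it has exactly one local maximum and one local minimum. In particular, admissibility is an open condition. The endpoints of any edge are the poles of some admissible function. Each $\psi^t_{\mathbf z}$ is a homeomorphism, depends continuously on $t$, and is piecewise linear away from the poles.*

All lemmas are proved in Appendix A.

### 3.2. Depth

A *word of length $N$* is a composition of $N$ harmonic flows on $\mathcal M$.

**Definition 1 (Depth).** For a homeomorphism $f$ of $\mathcal M$, $\operatorname{depth}(f)$ is the least $N$ such that $f$ is a uniform limit of words of length at most $N$. It is $\infty$ if there is no such $N$.

The homeomorphisms of $\mathcal M$ form a topological group under uniform convergence. Hence depth is subadditive and invariant under inversion, and upper bounds on depth pass to limits.

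### 3.3. Target Flows

Fix a homeomorphism $P:\mathcal M\to S^2\subset\mathbb R^3$ that is $C^1$ with injective differential on each closed triangle. Radial projection of a convex realization of $\mathcal M$ is an example.

Let $\mathbf v_t$, $t\in[0,1]$, be a tangent vector field on $S^2$, jointly continuous in time and position. Set
$$L(\mathbf v)=\int_0^1\operatorname{Lip}(\mathbf v_t)\,dt,$$
with distances measured in $\mathbb R^3$. When $\mathbf v$ has unique trajectories, as it does if $L(\mathbf v)<\infty$, we write $f_{\mathbf v}$ for its time-one map, transferred to $\mathcal M$ by $P$. Our goal is to bound $\operatorname{depth}(f_{\mathbf v})$.

## 4. Lipschitz Flows via Harmonic Flows

**Theorem 1.** *There is a constant $C=C(\mathcal M,P)$ such that every field with $L(\mathbf v)<\infty$ satisfies*
$$\operatorname{depth}(f_{\mathbf v})\le C\,\bigl(1+L(\mathbf v)\bigr).$$

The proof has three steps:

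1. (Section 4.1) Set up a planar calculus in a small disk near a pole.
2. (Section 4.2) Bound the depth of all maps supported in this disk that change only one coordinate.
3. (Section 4.3) Split $f_{\mathbf v}$ into $O(1+L)$ such maps.

Until Section 4.3, "bounded" means bounded by a constant that depends only on $\mathcal M$, and $C$ denotes such constants. We write $[f,g]=fgf^{-1}g^{-1}$. *Affine maps* of the plane are always invertible and orientation-preserving.

### 4.1. Working in a Chart

Fix one admissible function, and write $\psi^t$ for its flow. Near a pole its level sets are homothetic polygons, so their length is an affine function of the level. Choose a point $o$ in this region, interior to a triangle $T$. Rescale $\mathcal M$ so that the level set through $o$ has length $1$.

Let $1+x$ be the length of the level set through a point. Let $y$ be arclength along it, measured from the ray that joins the pole to $o$. Then $(x,y)$ are affine coordinates near $o=(0,0)$. On the annulus around the pole we have
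$$(x,y)\sim(x,\,y+1+x),\qquad \psi^t(x,y)=(x,\,y+t).\tag{1}$$

For $b>0$, the *crease* $\kappa_b$ is the identity for $y\le0$ and $(x,y)\mapsto(x,by)$ for $y\ge0$.

**Lemma 2.** *There is an open coordinate disk $\mathbb D\subset T$, centered at $o$, with the following properties.*

*(a) If an affine map sends a compact set $K\subset\mathbb D$ into $\mathbb D$, then a word of bounded length agrees with it on $K$.*

*(b) Every crease agrees near $o$ with a word of bounded length.*

*(c) Every $q\in\mathcal M$ is sent to $o$ by a word that is piecewise linear near $q$.*

These words are uncontrolled elsewhere on the mesh. One word of small support lets us cancel their effect there.

**Lemma 3.** *Some word $g$, supported in the closure of $\frac12\mathbb D$, sends $o$ to a point with $x\ne0$.*

Fix this $g$. Fix $0<r<1/4$ so small that $[-2r,2r]^2\subset\frac12\mathbb D$ and that, for $U=[-r,r]^2$, the set $g(U)$ misses the annulus $\mathbb A=\{|x|\le r\}$. A planar homeomorphism with compact support in $\mathbb D$ is also regarded as a homeomorphism of $\mathcal M$.

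**Definition 2 (Cost).** Let $K\subset\mathbb R^2$ be compact and $f:K\to\mathbb R^2$ continuous. Then $\operatorname{cost}(f;K)$ is the least $N$ such that $f$ is a uniform limit on $K$ of maps $B\Psi A$, where $A,B$ are affine, $\Psi$ is a word of length at most $N$, and $A(K)\cup\Psi A(K)\subset\mathbb D$. For $f$ defined on the whole plane, $\operatorname{cost}(f)=\sup_K\operatorname{cost}(f;K)$.

Cost is unaffected by affine changes of source and target, and upper bounds on it pass to limits that are uniform on compact sets. If a homeomorphism $f$ of $\mathcal M$ sends $K\subset\mathbb D$ into $\mathbb D$, then $\operatorname{cost}(f;K)\le\operatorname{depth}(f)$. Creases commute with dilations, so they have bounded cost.

**Lemma 4.**

*(a) $\operatorname{cost}(f_2f_1;K)\le\operatorname{cost}(f_2;f_1(K))+\operatorname{cost}(f_1;K)+C$.*

*(b) Let $G$ be a homeomorphism supported in the interior of a closed disk $K\subset\mathbb D$, and let $f:K\to\mathbb D$ be an embedding. Extend $fGf^{-1}$ by the identity. Then*
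$$\operatorname{depth}(fGf^{-1})\le\operatorname{depth}(G)+2\operatorname{cost}(f;K)+C.$$

*(c) If $F$ is a homeomorphism supported in $U$, then $\widehat F=[F,g]$ agrees with $F$ on $\mathbb A$, and $\operatorname{depth}(\widehat F)\le2\operatorname{cost}(F)+C$.*

### 4.2. Constructing Arbitrary Vertical Maps

A planar homeomorphism is *vertical* if it has the form $(x,y)\mapsto(x,f_x(y))$ with every $f_x$ increasing. *Horizontal* homeomorphisms are defined likewise, and a quarter turn exchanges the two kinds. For an increasing homeomorphism $a$ of $\mathbb R$ and a continuous function $p$, put
$$H_a(x,y)=(a(x),y),\qquad V_a(x,y)=(x,a(y)),\qquad S_p(x,y)=(x,y+p(x)).$$

Fix an integer $k$ with $\gamma:=4/k\le r/10$. Let $\beta$ be a piecewise linear homeomorphism of $\mathbb R$, supported in $[0,\gamma]$, with at most three breakpoints. Let $\tau_\sigma$ be translation by $\sigma\in[0,\gamma]$. The map
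$$h=\beta\,\tau_\sigma\,\beta^{-1}\tau_\sigma^{-1}\tag{2}$$
is supported in $[0,2\gamma]$. Let $\bar h$ agree with $h$ on $[0,1]$ and satisfy $\bar h(x+1)=\bar h(x)+1$. Winding around the pole repeats $h$ periodically at bounded cost.

**Lemma 5 (Periodic maps).** *The maps $H_{\bar h}$ have bounded cost. So do the shears $S_p$ for which $p$ is $1$-periodic and linear between consecutive points of $\frac1k\mathbb Z$.*

These maps can squeeze arbitrarily many strips at once. This is what allows the passage from finite-dimensional families to an infinite-dimensional one.

**Lemma 6 (Shears).** *The shears $S_p$, over all continuous $p$, have bounded cost.*

Shears preserve area. Combining them with the periodic maps produces arbitrary changes of area.

**Lemma 7.** *The maps $H_a$ and $V_a$, over all increasing homeomorphisms $a$, have bounded cost.*

**Lemma 8.** *All vertical and horizontal homeomorphisms have bounded cost.*

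We now convert this bound on cost into a bound on depth.

**Theorem 2.** *All vertical and horizontal homeomorphisms with compact support in $\mathbb D$ have bounded depth.*

*Proof.* By Lemma 2(a), we may conjugate by an affine map and assume that the given map $F$ is vertical and supported in $[-r/2,r/2]\times(r/4,r/2)$. Let $D$ be a vertical homeomorphism, supported in $U$, that equals $(x,y/2)$ on $[-r/2,r/2]^2$.

The maps $D^iFD^{-i}$, $i\ge0$, have disjoint supports, and their displacements tend to zero. Their product $E$ is therefore a vertical homeomorphism supported in $U$, and $F=[E,D]$.

The map $\widehat E$ differs from $E$ by a factor supported in $g(U)$, which commutes with $E$ and $D$. Hence
$$F=\widehat E\cdot D\widehat E^{-1}D^{-1}.$$
Both $E$ and $D$ have bounded cost by Lemma 8. Lemma 4(c) bounds the depth of the first factor, and Lemma 4(b) then bounds that of the second. ∎

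### 4.3. Depth of a Lipschitz Flow (Proof of Theorem 1)

Constants may now depend on $P$. Two more lemmas carry Theorem 2 to the whole mesh, including its edges and vertices.

**Lemma 9.** *A planar map $\mathrm{id}+e$ with $\operatorname{Lip}(e)\le\frac12$ is the product of a horizontal and a vertical homeomorphism, both supported in the support of $e$.*

**Lemma 10.** *Every point of $S^2$ has a smooth coordinate disk in which all compactly supported vertical and horizontal homeomorphisms, transferred to $\mathcal M$, have a common finite bound on their depth.*

Cover $S^2$ by finitely many of these disks, and take a subordinate smooth partition of unity $\rho_1,\dots,\rho_m$. Call $f:S^2\to S^2$ *$\eta$-small* if $f-\mathrm{id}$ has supremum norm and Lipschitz constant at most $\eta$. For small $\eta$ such a map is injective, hence a homeomorphism, and its inverse is $O(\eta)$-small.

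Given an $\eta$-small $f$, let $f_j(q)$ be the radial projection to $S^2$ of
$$q+(\rho_1+\dots+\rho_j)(q)\,\bigl(f(q)-q\bigr).$$
Then $f_0=\mathrm{id}$ and $f_m=f$. Each $f_{j-1}^{-1}f_j$ is $O(\eta)$-small and supported in the support of $\rho_j$. For a sufficiently small fixed $\eta$, Lemma 9 applies to it in the $j$-th chart. By Lemma 10, all $\eta$-small maps have bounded depth.

Finally, every $\mathbf v_t$ has a zero, so $|\mathbf v_t|\le2\operatorname{Lip}(\mathbf v_t)$. Consider a time interval on which $\operatorname{Lip}(\mathbf v_t)$ integrates to at most $\lambda$. By Grönwall's inequality, the flow over this interval is $\max(2\lambda,e^\lambda-1)$-small. Fix $\lambda>0$ so that this number is at most $\eta$. The interval $[0,1]$ splits into at most $1+L(\mathbf v)/\lambda$ such intervals, and subadditivity of depth proves Theorem 1. ∎

## 5. Results on Sharpness

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every $\mathcal M$ and $P$.*

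*(a) For every $L\ge0$, some smooth field with $L(\mathbf v)\le L$ satisfies*
$$\operatorname{depth}(f_{\mathbf v})\ge cL/|\mathcal M|-2.$$

*(b) Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(\rho)/\rho\to\infty$ as $\rho\to0$. There is a continuous field with unique trajectories such that $|\mathbf v_t(p)-\mathbf v_t(q)|\le\omega(|p-q|)$ for $p\ne q$, and $\operatorname{depth}(f_{\mathbf v})=\infty$.*

The obstruction is topological. However long a harmonic flow runs, it preserves its level curves, and generic level curves of two flows meet at most once per triangle.

**Lemma 11.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose that $f$ preserves a five-point set $X\subset\mathcal M$ and represents the $m$-th power of a pseudo-Anosov mapping class of $\mathcal M\setminus X$. Then*
$$\operatorname{depth}(f)\ge\frac{c_0\,m}{2|\mathcal M|+1}-1.$$

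*Proof of Theorem 3.* (a) Take a pseudo-Anosov class of the five-punctured sphere that fixes each puncture. It is a product of Dehn twists. Each twist is the time-one map of a smooth flow on $S^2$ that turns a disk, not containing the fifth puncture, through a full revolution. The class is therefore represented by the time-one map of a smooth $1$-periodic field $\mathbf v^0$, supported in a disk that contains the first four punctures and not the fifth.

The field $m\mathbf v^0_{mt}$ has integrated Lipschitz constant $mL(\mathbf v^0)$ and realizes the $m$-th power. Apply Lemma 11 with $m=\lfloor L/L(\mathbf v^0)\rfloor$.

(b) In a stereographic chart, choose disjoint closed disks of radii $r_m$ that accumulate at a single point. Let $\mathbf v^m$ be a copy of $m\mathbf v^0_{mt}$, shrunk by a homothety into the interior of the $m$-th disk. Its Lipschitz constant is $O(m)$ and its size is $O(mr_m)$, so
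$$|\mathbf v^m_t(p)-\mathbf v^m_t(q)|\le C'm\min(|p-q|,r_m)$$
with $C'$ independent of $m$ and $r_m$.

Choose $r_m$ so small that $mr_m\to0$ and $2C'm\rho\le\omega(\rho)$ for $\rho\le r_m$. The sum $\mathbf v=\sum_m\mathbf v^m$ is continuous. It has modulus $\omega$, since at most two terms contribute to any difference. No trajectory can enter or leave a disk, and the field vanishes outside the disks, so trajectories are unique.

Mark the four punctures in the $m$-th disk and one point outside all the disks. Relative to these points, the motion in the other disks is isotopic to the identity. Lemma 11 thus applies to $f_{\mathbf v}$ for every $m$. ∎

## 6. Conclusion

On every fixed spherical mesh, the largest depth of $f_{\mathbf v}$ subject to $L(\mathbf v)\le L$ has exact order $L$ as $L\to\infty$. For terminal maps and unit-speed flows, this answers the theoretical question of [KA26] with a number of compositions that is independent of the accuracy. Applying Theorem 1 on consecutive time intervals also matches the target at any $n$ prescribed instants, using $O(n+L)$ flows in total.

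The result has limitations. It uses long durations and nearly degenerate weights, and gives no numerically stable algorithm. We have not determined how the optimal constant depends on the mesh. Normalizing the speed also matters: unnormalized rotated gradients preserve area, so Theorem 1 cannot hold for them as stated. Whether they approximate all smooth area-preserving flows at a depth independent of the accuracy is left open.

## Appendix A: Proofs of Lemmas

### Proof of Lemma 1

An admissible function has no local extremum outside its poles. Conversely, suppose there is just one local minimum and one local maximum. Extend every edge to an increasing path from the first to the second, and let $J_{ij}>0$ count the chosen paths through the edge $ij$. The weights $J_{ij}/|\mathbf z_i-\mathbf z_j|$ satisfy the Laplace equation at every other vertex, because each path that enters such a vertex also leaves it.

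For any edge of a 2-connected graph, the vertices can be numbered so that its endpoints come first and last, and every other vertex has a lower and a higher neighbor [LEC67]. This gives the claim about poles.

By [KA26, Lemma 3], the differences $\mathbf z_j-\mathbf z_i$ change sign exactly twice around each vertex $i$ other than the poles. Every intermediate level set is therefore one simple polygon, varying continuously with the level $c$. Between consecutive vertex values, its corners move linearly and its sides keep their directions.

Let $\Gamma(c,y)$ be the point at arclength $y$ on this polygon, measured from a fixed increasing path between the poles. Then $\Gamma$ is a piecewise linear covering of the complement of the poles, and $\psi^t_{\mathbf z}\Gamma(c,y)=\Gamma(c,y+t)$. Continuity at the poles holds because the polygons shrink to them. ∎

### Proof of Lemma 2

*Translations.* On a compact subset of an open triangle, a short flow is a translation. Changing $\mathbf z$ at one corner turns its direction at a nonzero rate, since $\mathbf z$ is nonconstant on the opposite edge. Two flows thus give every short translation. Consequently, if $Q$ is a compact convex subset of the open triangle, any translation taking a subset of $Q$ into $Q$ is realized on that subset by a word whose length is bounded in terms of $Q$.

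*Crossing an edge.* Let $e$ be an edge of $T$, and let $T'$ be the other triangle at $e$. Unfold the two isometrically, with $e$ horizontal, its midpoint at the origin, and $T$ below. Replacing $\mathbf z$ by $-\mathbf z$ if necessary, the flow directions are $\mathbf u_{\mathbf z}=(\cos\theta,\sin\theta)$ in $T$ and $(\cos\theta',\sin\theta')$ in $T'$, with $\theta,\theta'\in(0,\pi)$. The matrix
$$A_{\mathbf z}=\begin{pmatrix}1&(\cos\theta'-\cos\theta)/\sin\theta\\0&\sin\theta'/\sin\theta\end{pmatrix}$$
fixes $e$ and sends the first direction to the second.

Let $\Phi_{\mathbf z}$ be the identity below $e$ and $A_{\mathbf z}$ above it. For $p$ and $t$ small, independently of $\mathbf z$, we have $\psi^t_{\mathbf z}(p)=\Phi_{\mathbf z}(\Phi_{\mathbf z}^{-1}p+t\mathbf u_{\mathbf z})$. For a second such function $\mathbf w$, this gives
$$\psi_{\mathbf z}^{-t'}\psi_{\mathbf w}^{t}(p)=\Phi_{\mathbf z}^{-1}\Phi_{\mathbf w}(p+t\mathbf u_{\mathbf w})-t'\mathbf u_{\mathbf z},\tag{3}$$
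provided $p$ and the right-hand side both lie below $e$.

Fix $\mathbf z$, and let $\mathbf w$ range over a family in which the second coordinate of $\mathbf u_{\mathbf w}$ is at least some $\mu>0$. The matrices $A_{\mathbf w}$ are then bounded. Let $p$ range over the disk of radius $\mu t/4$ about $(0,-\mu t/2)$, so that $p+t\mathbf u_{\mathbf w}$ lies above $e$. Take $t'$ to be a large fixed multiple of $t$, and take $t$ small. Then (3) is affine, with image in a fixed compact subset of the interior of $T$. After translations, *the linear maps $A_{\mathbf z}^{-1}A_{\mathbf w}$ are realized on one disk about $o$ by words of bounded length.* We apply this to two families.

*Compact sets of matrices.* The angles $\theta,\theta'$ can be varied independently, using the two vertices opposite $e$. As a function of them, the second column of $A_{\mathbf z}$ has Jacobian $(\cos\theta'-\cos\theta)/\sin^3\theta$. Choose $\mathbf z$ with $\theta\ne\theta'$, and let $\mathbf w$ vary near it. We obtain all matrices near the identity that fix the edge vector of $e$.

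For two edges of $T$, these two groups of matrices have complementary Lie algebras, so their products cover a neighborhood of the identity in $GL_2^+(\mathbb R)$. That group is connected. Hence every compact subset of it is realized, on a smaller disk, with a common bound on word length.

*Degenerate matrices.* Now choose $\mathbf z$ with a pole at the vertex of $T'$ opposite $e$. Obtain $\mathbf w$ by moving the value at this pole away from all the other values. Then $\mathbf w$ stays admissible, $\mathbf u_{\mathbf w}=\mathbf u_{\mathbf z}$, and $\sin\theta'\to0$.

The matrices $B=A_{\mathbf z}^{-1}A_{\mathbf w}$ are bounded and fix a nonzero vector, and their determinants take every value $b\in(0,1]$. By the singular value decomposition, $\operatorname{diag}(1,b)=B_1BB_2$, with $B_1,B_2$ in a fixed compact subset of $GL_2^+(\mathbb R)$. Every matrix in $GL_2^+(\mathbb R)$ of norm at most $1$ is a product of three rotations and two such diagonal matrices. Thus, for a small closed coordinate disk $\Delta$ about $o$, *every affine map of $\Delta$ into itself is realized on $\Delta$ by a word of bounded length.*

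(a) Let $\mathbb D$ be the interior of $\frac13\Delta$, and let $A$ be the given map. Enlarge $K$ to a convex body with $K\cup A(K)\subset\mathbb D$. By John's theorem, $K$ contains an ellipse whose double $E$ about its center contains $K$. Both $E$ and $A(E)$ lie in $\Delta$. Let $B$ be an affine map of $\Delta$ onto $E$. Then $B$ and $AB$ are realized on $\Delta$, so $A=(AB)B^{-1}$ is realized on $E$.

(b) Use (3) with the second family, now for $p$ near $-t\mathbf u_{\mathbf z}$. Up to translations, the resulting map is the identity on one side of a line and $B$ on the other. If $\det B=b<1$, then $B$ has eigenvalues $1$ and $b$, so this map is affinely conjugate to $\kappa_b$. Part (a) realizes the conjugation near $o$. Inverses give $b>1$.

(c) Choose an admissible function for which $q$ is not a pole. A short flow moves $q$ into an open triangle. Translations and edge crossings then bring it to $o$ without meeting a pole. ∎

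### Proof of Lemma 3

*Separating two points.* Let $q\ne o$. We claim that some word $\Theta$, affine near $o$, sends $o$ and $q$ into the interiors of different triangles $T_1,T_2$.

A short flow first moves $q$ into an open triangle. If both points now lie in $T$, choose an admissible function for which neither is at the level of a vertex. Flow until just after the first point leaves $T$. This separates them, unless they reach the same edge simultaneously. In that case the segment between them is parallel to that edge. The backward flow, which leaves through other edges, then separates them.

Let $\mathbf w$ be a small perturbation of an admissible $\mathbf z$ at a vertex of $T_1$ that is not in $T_2$. The words
$$\Theta^{-1}\psi_{\mathbf z}^{-t}\psi_{\mathbf w}^t\Theta\tag{4}$$
tend to the identity as $t\to0$. For small $t$, they are the identity on a fixed neighborhood of $q$ and translations on a fixed neighborhood of $o$. Two choices of $\mathbf w$ give independent directions of translation, because the flow direction of $\mathbf w$ in $T_1$ traces an arc of a circle.

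Cover $\mathcal M\setminus\frac14\mathbb D$ by compact sets $Z_1,\dots,Z_m$, each inside one such neighborhood $W_j$. Let $O$ be a neighborhood of $o$ on which all the corresponding words (4) are translations.

*Shrinking the support.* Call a word $f$ *bent* if, near some $p\in O$ with $f(p)\in O$, it consists of two different affine maps glued along a line through $p$. Let $h$ act on $O$ as a sufficiently short nonzero translation, not parallel to this line. Near $f(p)$, the derivative of $[f,h]$ is the identity except on a thin strip, where it is a quotient of the two linear parts of $f$. So $[f,h]$ is bent as well.

Lemma 2(b) supplies a bent word. One commutator turns it into a bent word $g_0$ so close to the identity that $g_0^{-1}(Z_1)\subset W_1$. Define $g_j=[g_{j-1},h_j]$, with $h_j$ a word (4) for $W_j$. By choosing its direction suitably and its time small, we ensure that:

- $g_j$ is bent;
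- $g_j$ is still the identity near $Z_1,\dots,Z_{j-1}$;
- $g_j^{-1}(Z_{j+1})\subset W_{j+1}$, if $j<m$.

The last condition at the preceding step makes $g_j$ the identity near $Z_j$ too. Thus $g_m$ is nontrivial and supported in $\frac14\mathbb D$. Using Lemma 2(a), conjugate it by a rigid motion of the chart that takes a moved point to $o$ and its image to the $x$-axis. ∎

### Proof of Lemma 4

(a) First choose an approximant $B_2\Psi_2A_2$ of $f_2$. It is defined and continuous on a neighborhood of $f_1(K)$. Then choose a sufficiently accurate approximant $B_1\Psi_1A_1$ of $f_1$. The affine map $A_2B_1$ sends $\Psi_1A_1(K)\subset\mathbb D$ into $\mathbb D$, so Lemma 2(a) replaces it by a word of bounded length.

(b) By Lemma 2(a), there are words $\Psi_n$ of length at most $\operatorname{cost}(f;K)+C$ that converge to $f$ on $K$. On $\Psi_n(K)$, uniform continuity shows that the distance between $\Psi_nG\Psi_n^{-1}$ and $fGf^{-1}$ tends to zero uniformly.

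The compact set $f(\operatorname{supp}G)$ lies inside the Jordan curve $f(\partial K)$. By stability of winding numbers, it lies in $\Psi_n(K)$ for large $n$. Outside $\Psi_n(K)$, both maps are then the identity.

(c) Write $\widehat F=(FgF^{-1})g^{-1}$ and apply (b). Also $\widehat F=F\cdot gF^{-1}g^{-1}$, and the second factor is supported in $g(U)$, which misses $\mathbb A$. ∎

### Proof of Lemma 5

If $a$ is piecewise linear with at most four breakpoints, then $H_a$ and $V_a$ are products of boundedly many creases and affine maps. Moreover,
$$S_{\mathrm{id}/\eta}\,H_a\,S_{-\mathrm{id}/\eta}(x,y)=\Bigl(a(x),\;y+\frac{a(x)-x}{\eta}\Bigr),\tag{5}$$
and the two outer factors are linear. Taking $a=\mathrm{id}+\eta p$ and $\eta\to0$ bounds the cost of $S_p$ for every piecewise linear $p$ with at most four breakpoints.

Let $p$ be the trapezoid function that equals $\sigma$ for $|x|\le r/4$ and vanishes for $|x|\ge r/2$. Put
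$$F=[V_\beta,S_p].\tag{6}$$
Both $F$ and $F^{-1}$ have bounded cost. The map $F$ is vertical, is supported in $[-r/2,r/2]\times[0,2\gamma]$, and equals $V_h$ for $|x|\le r/4$.

For a large integer $m$, let $F_m$ be the conjugate of $F$ by the linear map $(x,y)\mapsto(x+y/m,y)$. It is supported in $U$, and for $|x|\le r/8$,
$$F_m(x,y)=\bigl(x+(h(y)-y)/m,\;h(y)\bigr).$$
By Lemma 4(c), the maps $\psi^m\widehat F_m\psi^{-m}$ have bounded depth. We compute them in the affine coordinates $(\xi,y)$, where $\xi=y+mx$, on a fixed rectangle $|\xi|\le R$, $|y|\le r$. There $x=O(1/m)$.

By (1), $\psi^{-m}(x,y)=(x,y-m)\sim(x,\xi)$. Write $\xi=s+j(1+x)$, with $j\in\mathbb Z$ and $|s|\le(1+x)/2$. The integer $j$ stays bounded as $m\to\infty$. The map $\widehat F_m$ sends our point to $(x',h(s))$, where $x'=x+(h(s)-s)/m$. Then $\psi^m$ sends it to $(x',y')$, where
$$y'=h(s)+m+(j-m)(1+x')=y+j(x'-x).$$
As $m\to\infty$, we have $y'\to y$ and
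$$\xi'=y'+mx'=\xi+h(s)-s+j(x'-x)\longrightarrow\bar h(\xi),$$
both uniformly. So $H_{\bar h}$ has bounded cost on the rectangle, with a bound independent of $R$. Rescaling $y$ extends the bound to every compact set.

For the second claim, let $\Lambda$ be the hat function on $[0,2/k]$, and let $c\in\mathbb R$. Take $\beta=\mathrm{id}+\eta c\Lambda$ and $\sigma=1/k$. As $\eta\to0$, the function $(\bar h-\mathrm{id})/\eta$ converges uniformly to the periodization of $c(\Lambda(x)-\Lambda(x-1/k))$. By (5), the corresponding shear has bounded cost. Every function $p$ in the lemma is a constant plus a sum of $k$ translates of such functions. ∎

### Proof of Lemma 6

After affine changes of source and target, it suffices to bound the cost of
$$(x,y)\mapsto\bigl(x,\tfrac12(y-p(x))\bigr)\quad\text{on }[-r/4,r/4]\times[0,\gamma/4],\tag{7}$$
for continuous $p$ with values in $[0,\gamma/4]$. Let $F$ be the map (6) with $\sigma=\gamma$ and with $\beta(y)=y/2$ on $[0,\gamma/2]$. It equals $(x,y/2)$ on $[-r/4,r/4]\times[0,\gamma/2]$.

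*Splitting into strips.* Take a transcendental $\delta>0$ with $k\delta<r/2$. Let $\Lambda_i$ be the hat function of height $1$ on $I_i=[i\delta,(i+2)\delta]$, so that $\sum_i\Lambda_i=1$. For $0\le j\le k$, let $c_j$ be $3\gamma$ times the sum of those $\Lambda_i$ with $i$ congruent modulo $k$ to one of $j+1,\dots,k$. Put
$$F_j=S_{c_j}FS_{c_j}^{-1},\qquad G_j=F_jF_{j-1}^{-1}\quad(1\le j\le k).$$

By Lemma 5, each $G_j$ has bounded cost. It is vertical and supported in $[-r/2,r/2]\times[0,5\gamma]$. It is the identity outside the strips $I_i\times\mathbb R$ with $i\equiv j\pmod k$. Its restrictions to vertical lines have Lipschitz constants bounded independently of $\delta$. Finally,
$$G_k\cdots G_1=FF_0^{-1},$$
and $F_0$ is supported in $3\gamma\le y\le5\gamma$.

*Storing the values of $p$.* Fix $j$, and consider the finitely many $i\equiv j$ for which $I_i$ meets $[-r/2,r/2]$. The numbers $1/(1+i\delta)$ are linearly independent over $\mathbb Q$, because the rational functions $1/(1+iX)$ are independent and $\delta$ is transcendental. By Kronecker's theorem, the line they span is dense in the torus. Hence there are $t\in\mathbb R$ and integers $n_i$ such that
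$$p_i:=t-n_i(1+i\delta)\quad\text{satisfies}\quad|p_i-p(i\delta)|<\delta.$$

*Reading them back.* Take (2) with $\sigma=\gamma$ and with $\beta(y)=\eta y$ on $[0,\gamma/2]$, where $0<\eta<1$. Define
$$a(x)=j\delta+k\delta\,\bar h\Bigl(\frac{x-j\delta}{k\delta}\Bigr).$$
This map moves points by less than $k\delta$. For every $i\equiv j$, it sends $I_i$ onto $[i\delta,i\delta+2\eta\delta]$. Both $H_a$ and $H_a^{-1}$ have bounded cost by Lemma 5, since for $\sigma=\gamma$ replacing $\beta$ by $\beta^{-1}$ inverts $h$.

The map $G=H_aG_jH_a^{-1}$ is supported in $U$. By Lemma 4,
$$H_a^{-1}\,\psi^{-t}\,\widehat G\,\psi^{t}\,H_a\tag{8}$$
has bounded cost on $K=[-r/4,r/4]\times[-r,r]$, for small $\eta$. Indeed, the following computation also shows that $\psi^{-t}\widehat G\psi^t$ keeps $H_a(K)$ inside $U$.

Outside the strips, (8) is the identity, because $\widehat G$ fixes the corresponding level curves pointwise. For $x\in I_i$, equation (1) shows that $\psi^t$ acts on the level $a(x)$ as translation by
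$$p_i-n_i\bigl(a(x)-i\delta\bigr).$$
On this vertical line, (8) is therefore $G_j$ conjugated by that translation.

Keep $t$ fixed and let $\eta\to0$. Then (8) converges uniformly to a vertical map $W_j$ of $K$ onto itself, of bounded cost. It equals $S_{p_i}^{-1}G_jS_{p_i}$ on the $i$-th strip and the identity elsewhere.

*Assembling the strips.* As $\delta\to0$, uniform continuity of $p$ gives $W_j-S_p^{-1}G_jS_p\to0$ uniformly on $K$. All these maps are vertical and uniformly Lipschitz on vertical lines, and $k$ is fixed. Hence
$$W_k\cdots W_1\longrightarrow S_p^{-1}FF_0^{-1}S_p.$$
The limit has bounded cost on $K$. On the rectangle in (7), its second coordinate is $\frac12(y+p)-p=\frac12(y-p)$, as required. ∎

### Proof of Lemma 7

For an increasing $C^1$ diffeomorphism $\varphi$ of $\mathbb R$, put $D_\varphi(x,y)=(\varphi(x),y/\varphi'(x))$. Apply in turn the maps
$$(x,y)\mapsto(x,\eta y),\qquad S_\varphi,\qquad(x,y)\mapsto(x-\varphi^{-1}(y),y),\qquad(x,y)\mapsto(y,-x/\eta).$$
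The result is
$$\Bigl(\varphi(x)+\eta y,\;\frac{\varphi^{-1}(\varphi(x)+\eta y)-x}{\eta}\Bigr),$$
which tends to $D_\varphi$ uniformly on compact sets as $\eta\downarrow0$. By Lemma 6, all $D_\varphi$ have bounded cost.

By approximation, we may assume that $a$ is smooth, with $1/\lambda<a'<\lambda$ for some $\lambda$. Choose $\bar h$ with one slope below $1/\lambda$ and another above $\lambda$. For this it suffices to take $\sigma=\gamma$ and to give $\beta$ a very small slope.

Given $n$, choose a $C^1$ diffeomorphism $\varphi$ that maps each $[i/n,(i+1)/n]$ onto $[i,i+1]$ and satisfies
$$\int_{i/n}^{(i+1)/n}\bar h'(\varphi(x))\,dx=a\Bigl(\frac{i+1}n\Bigr)-a\Bigl(\frac in\Bigr).$$
This is possible because the integral depends only on the lengths of the preimages of the linear pieces of $\bar h$. These lengths can be any positive numbers with sum $1/n$.

Let $a_n(x)=a(0)+\int_0^x\bar h'\circ\varphi$. This increasing map agrees with $a$ on $\frac1n\mathbb Z$, so $a_n\to a$. The homeomorphism $\chi=a_n\varphi^{-1}\bar h^{-1}$ is piecewise $C^1$. Its derivative at $\bar h(\varphi(x))$ is $1/\varphi'(x)$, which extends continuously across the breakpoints. So $\chi$ is a $C^1$ diffeomorphism, and
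$$H_{a_n}=D_\chi\,H_{\bar h}\,D_\varphi.$$
The right-hand side has bounded cost. Let $n\to\infty$ to obtain $H_a$, and conjugate by a quarter turn to obtain $V_a$. ∎

### Proof of Lemma 8

It suffices to treat a vertical map $(x,f_x(y))$ on $[0,1]^2$. After an affine change of the target, assume that $f_x([0,1])\subset[2,3]$ for $x\in[0,1]$. Define an increasing homeomorphism $\alpha_x$ of $\mathbb R$ by
$$\alpha_x(y+2)=f_x(y)\qquad(0\le y\le1),$$
letting it be the identity outside $[1,4]$ and affine on $[1,2]$ and $[3,4]$. Both $\alpha_x$ and $\alpha_x^{-1}$ depend continuously on $x$ in the uniform norm, and
$$\alpha_x\tau_2\alpha_x^{-1}=f_x\quad\text{on }[0,1].\tag{9}$$

Given $n$, stack $n+1$ of these maps into a single homeomorphism $a$. That is, put $a(y+5i)=\alpha_{i/n}(y)+5i$ for $0\le y\le5$ and $0\le i\le n$, and let $a$ be the identity elsewhere.

Let $\Lambda_i$ be the hat function of height $1$ on $[(i-1)/n,(i+1)/n]$. For $j=0,1,2$, the hats with $i\equiv j\pmod3$ have disjoint supports. Let $q_j$ be twice their sum. Choose a continuous $b_j$ that equals $5i$ on the support of each of them. Put
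$$A_j=S_{b_j}^{-1}V_aS_{b_j},\qquad W_j=A_jS_{q_j}A_j^{-1}.$$
These maps have bounded cost by Lemmas 6 and 7.

On a vertical line where $q_j(x)=0$, the map $W_j$ is the identity. On any other line, $A_j$ agrees for $-1\le y\le6$ with some $\alpha_{i/n}$, where $|x-i/n|\le1/n$. Since $q_j\ge0$ and $q_0+q_1+q_2=2$ on $[0,1]$, the product $W_2W_1W_0$ converges uniformly on $[0,1]^2$ to the map given by (9). ∎

### Proof of Lemma 9

The map $f=(f_1,f_2)=\mathrm{id}+e$ is an orientation-preserving homeomorphism. Each function $y\mapsto f_2(x,y)$ increases with slope at least $\frac12$, so $V(x,y)=(x,f_2(x,y))$ is a vertical homeomorphism. The map $fV^{-1}$ preserves both orientation and the second coordinate, so it is horizontal. Both factors fix every point at which $e$ vanishes. ∎

### Proof of Lemma 10

Given $q\in\mathcal M$, take the word $\Theta$ of Lemma 2(c). Choose a smooth chart $\phi$ centered at $P(q)$, oriented so that $J=\phi P\Theta^{-1}$ preserves orientation near $o$. The map $J$ is $C^1$ with invertible differential on each of finitely many closed sectors at $o$, which we take to have angles less than $\pi$. We claim that $J^{-1}$ has finite cost near the origin.

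The differentials at $o$ define a homogeneous piecewise linear map $J_0$, with positive determinant on each sector. Since $|J(p)-J_0(p)|/|p|\to0$, it winds once around the origin, and so it is a homeomorphism.

A map of this kind is specified by the image lengths of the unit vectors bounding the sectors, the image angles of the sectors, and one rotation angle. Interpolating these data linearly joins $J_0$ to the identity. The path is continuous in the Lipschitz norm and has uniformly Lipschitz inverses. Thus $J_0^{-1}$ is a finite product of maps covered by Lemma 9, and it has finite cost by Lemma 8.

Next, $JJ_0^{-1}=\mathrm{id}+e$, where $e(0)=0$ and the Lipschitz constant of $e$ on a disk about the origin tends to zero with its radius. Cutting off $e$ at a small radius shows that $(JJ_0^{-1})^{-1}$ agrees near the origin with a map covered by Lemma 9. This proves the claim.

Choose a closed disk $K\subset\mathbb D$ about the origin, with $J^{-1}(K)\subset\mathbb D$ and $\operatorname{cost}(J^{-1};K)<\infty$. A vertical or horizontal $F$ supported in the interior of $K$ corresponds to the map $\Theta^{-1}(J^{-1}FJ)\Theta$ of $\mathcal M$. Theorem 2 and Lemma 4(b) bound its depth independently of $F$. ∎

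### Proof of Lemma 11

The vertices of the curve graph of the five-punctured sphere are the isotopy classes of simple closed curves that separate two punctures from three. Edges join classes with disjoint representatives. We use two facts about its metric $d$:

- $d(\alpha,\alpha')\le2\,i(\alpha,\alpha')+1$, where $i$ is the geometric intersection number [MM99, Lemma 2.1].
- There is $c_0>0$ such that $d(\alpha,\varphi^m\alpha)\ge c_0|m|$ for every pseudo-Anosov class $\varphi$, every curve $\alpha$ and every integer $m$ [MM99, Proposition 3.6]. We may take $c_0\le1$.

A generic admissible function takes five distinct values on $X$. Let $\ell$ be one of its level curves, separating two points of $X$ from three. Choose disjoint closed disks around the points of $X$ that miss both $\ell$ and $f^{-1}(\ell)$.

Let $\Psi=\psi_N\cdots\psi_1$ be a word so close to $f$ that $\Psi^{-1}(\ell)$ is homotopic to $f^{-1}(\ell)$ outside these disks. Write $\Psi_j=\psi_j\cdots\psi_1$, with $\Psi_0=\mathrm{id}$, and let $\mathbf z_j$ be the function that defines $\psi_j$.

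Level sets have empty interior. We can therefore move the five points within their disks to a set $X'$ on which every $\mathbf z_j\circ\Psi_{j-1}$ takes distinct values. In the curve graph of $\mathcal M\setminus X'$, we still have
$$d(\ell,\Psi^{-1}\ell)\ge c_0m.$$

For $1\le j\le N$, choose a level curve $\ell_j$ of $\mathbf z_j$ that separates two points of $\Psi_{j-1}(X')$ from three. Put $\ell_0=\ell_{N+1}=\ell$. Each new level can be varied in an interval, so we may assume that consecutive curves share no segment. A level curve meets a triangle in at most one segment. Hence $\ell_j\cap\ell_{j+1}$ has at most $|\mathcal M|$ points.

Put $\alpha_0=\ell$ and $\alpha_j=\Psi_{j-1}^{-1}(\ell_j)$ for $1\le j\le N+1$. Since $\psi_j$ preserves $\ell_j$, we also have $\alpha_j=\Psi_j^{-1}(\ell_j)$ for $0\le j\le N$. Therefore
$$\alpha_j\cap\alpha_{j+1}=\Psi_j^{-1}(\ell_j\cap\ell_{j+1}),$$
and $d(\alpha_j,\alpha_{j+1})\le2|\mathcal M|+1$. Summing over $j$ gives
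$$c_0m\le d(\alpha_0,\alpha_{N+1})\le(N+1)\,(2|\mathcal M|+1).$$
This holds for every word sufficiently close to $f$, which proves the lemma. ∎
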